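\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bound for Pass-efficient
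Low-rank Approximation of Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ahmadi-Asl, Nobakht Kooshkghazi and Leplat bounded the expected spectral
error of quaternion randomized subspace iteration with a prescribed number
of passes. Their proof rests on a theorem of Liu, Ling and Jia, which
requires spectral norm estimates for scaled quaternion Gaussian matrices
and for their pseudoinverses. We give a short, self-contained proof that
needs neither estimate. Half of the oversampling is spent on making the
residual small in the Frobenius norm. The other half turns this into a
spectral norm bound, by means of one Gaussian integral evaluated in two
orders. The resulting inequality is stronger than the original: one of its
two terms disappears, and the other has a smaller constant. The same
argument covers every number of passes and the block Krylov variants.
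\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Quaternion matrices \cite{zhang} store data with three or four channels,
such as color images, in a single array. A large matrix of this kind can be
compressed by applying it to a few random vectors and projecting onto the
span of the results. Further multiplications improve the approximation,
but each of them costs a pass over the data.

For real matrices, the standard analysis of this method is due to Halko,
Martinsson and Tropp \cite{hmt}, and Bjarkason \cite{bjarkason} adapted it
to odd numbers of passes. The quaternion counterparts are due to Liu, Ling
and Jia \cite{llj} and to Ahmadi-Asl, Nobakht Kooshkghazi and Leplat
\cite{anl}. The main theorem of the last paper \cite[Theorem~3]{anl} reads
as follows. Let $\X\in\QQ^{I_1\times I_2}$ have singular values
$\sigma_1\ge\sigma_2\ge\cdots$, let $k,p\ge2$ with $k+p\le\min(I_1,I_2)$,
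and let $q\ge1$. If $\Om\in\QQ^{I_2\times(k+p)}$ is Gaussian and $\Q$ is an
orthonormal basis for the range of $(\X^H\X)^q\Om$, then
\begin{multline}\label{eq:source}
\E\|\X-\X\Q\Q^H\|_2\le
\bigg(\Big(1+3\sqrt{\tfrac{k}{4p+2}}\Big)\sigma_{k+1}^{2q}\\
+\frac{3e\sqrt{4k+4p+2}}{2p+2}
\Big(\sum_{j>k}\sigma_j^{4q}\Big)^{\frac12}\bigg)^{\frac1{2q}}.
\end{multline}

The proof in \cite{anl} reduces \eqref{eq:source} to
\cite[Theorem~2]{llj}, which contains the difficulty. Following
\cite{hmt}, that theorem is obtained by estimating a product
$\|\Sig_2\G_2\G_1^\dagger\|_2$, where $\G_1,\G_2$ are independent Gaussian
matrices and $\Sig_2$ holds the trailing singular values. Two substantial
inputs are needed: a spectral norm bound for a Gaussian matrix scaled on
both sides, and a lower bound for the smallest singular value of $\G_1$.
In the real case they come from a comparison inequality for Gaussian
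processes \cite{gordon85} and from the Wishart eigenvalue density
\cite{cd}. Their quaternion versions are developed in
\cite[Section~4.2]{llj}. The streamlined analysis of Tropp and Webber
\cite[Theorem~8.7]{tw} estimates the same product. Work on the equivalent
real problem of random sections of ellipsoids \cite{hknpu,gltv} also
combines two inputs of this kind.

This paper proves \eqref{eq:source} without either input. Its
contributions are the following.
\begin{itemize}
\item We give a complete proof from the quaternion SVD, the gamma
distribution, and the Jensen, Cauchy--Schwarz and arithmetic--geometric
mean inequalities. It uses no comparison theorem, eigenvalue density,
concentration inequality or net.
\item We obtain, for all $k\ge1$ and $p\ge0$ with $k+p\le\min(I_1,I_2)$,
the stronger bound
\begin{equation}\label{eq:new}
\E\|\X-\X\Q\Q^H\|_2\le
\bigg(\frac{2\sqrt e\,\sqrt{4k+2p+2}}{2p+2}
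\Big(\sum_{j>k}\sigma_j^{4q}\Big)^{\frac12}\bigg)^{\frac1{2q}}.
\end{equation}
\item We obtain the same improvement for even numbers of passes and for
the block Krylov algorithms of \cite{anl}.
\end{itemize}

Several of the ingredients are known. Lemma~\ref{lem:frob} is the
Frobenius bound of \cite[Theorem~10.5]{hmt} and \cite[Theorem~1]{llj}; we
prove it with the negative second moment identity used by Tao and Vu
\cite{tv}. The treatment of powers is that of
\cite[Proposition~8.6]{hmt}. Applying a second sample to the residual of a
first one is the idea of adaptive sampling \cite{drvw}. For real matrices,
a bound involving only the Frobenius tail appears in
\cite[Theorem~3]{hknpu}. The statement of Lemma~\ref{lem:spec} is a
quaternion version, for ellipsoids, of Milman's low $M^*$ estimate
\cite{ptj,gordon88}. What we add is the direct proof of that lemma and its
use in place of the two inputs above. This proof is related to the Gaussian
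smoothing of Laplace transforms in PAC-Bayesian arguments
\cite{oliveira,zhivotovskiy}, and to the exchange of integrals in
volume-ratio arguments \cite{szarek}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg}
recalls the algorithm. The proof is in Section~\ref{sec:theory}.
Section~\ref{sec:krylov} treats block Krylov methods, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

As in \cite{anl}, $\QQ$ denotes the quaternions and $\X^H$ the conjugate
transpose. The spectral, Frobenius and Euclidean norms are $\|\cdot\|_2$,
$\|\cdot\|_F$ and $\|\cdot\|$. Scalars multiply column vectors on the
right, and spans and dimensions are taken over $\QQ$. We write
$\Proj_{\Y}$ for the orthogonal projector onto the range $\Ran(\Y)$; it is
zero if $\Y$ has no columns.

\begin{defn}(Quaternion SVD \cite[Theorem~7.2]{zhang})
Every quaternion matrix has a factorization $\mathbf U\Sig\mathbf V^H$,
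called its QSVD, with $\mathbf U,\mathbf V$ unitary and $\Sig$ a real
rectangular diagonal matrix with nonnegative, nonincreasing diagonal. The
diagonal entries are the singular values. We pad their list with zeros
when needed.
\end{defn}

\begin{defn}(Gaussian matrix)
A quaternion matrix, vector or scalar is Gaussian if the real components
of all its entries are independent $\mathcal N(0,\frac12)$ variables.
\end{defn}

The variance in \cite{anl} is $1$. This makes no difference, since
rescaling $\Om$ changes none of the ranges involved.

The density of a Gaussian matrix $\G$ is proportional to
$\exp(-\|\G\|_F^2)$. Hence $\G^H$ is Gaussian, and so is
$\mathbf U\G\mathbf V$ for fixed unitary $\mathbf U,\mathbf V$. For a
Gaussian vector $\vg\in\QQ^d$, the variable $\|\vg\|^2$ has the gamma
density $u^{2d-1}e^{-u}/(2d-1)!$. So, for a Gaussian scalar $\gamma$, an
integer $j\ge0$ and a real $t\ge0$,
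\begin{equation}\label{eq:gamma}
\E|\gamma|^{2j}=(j+1)!,\qquad
\E e^{-t|\gamma|^2}=\frac1{(1+t)^2},\qquad
\E\|\vg\|^{-2}=\frac1{2d-1}.
\end{equation}
Finally, for fixed matrices $\mathbf S$ and $\mathbf T$,
\begin{equation}\label{eq:second}
\E\|\mathbf S\G\mathbf T\|_F^2=2\|\mathbf S\|_F^2\|\mathbf T\|_F^2.
\end{equation}
Indeed, the QSVD reduces this to real diagonal $\mathbf S$ and
$\mathbf T$, where it follows entrywise from $\E|\gamma|^2=2$.

We next identify the subspaces that the algorithm computes.

\section{Pass-efficient algorithms for quaternion matrices}\label{sec:alg}

Throughout, $\X\in\QQ^{I_1\times I_2}$ has singular values $\sigma_j$, the
target rank $k\ge1$ and the oversampling $p\ge0$ satisfy
$k+p\le\min(I_1,I_2)$, and $\Om\in\QQ^{I_2\times(k+p)}$ is Gaussian.
Algorithm~2 of \cite{anl} starts from $\Om$ and multiplies alternately by
$\X$ and $\X^H$, replacing each product by the orthonormal factor of its
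QR decomposition. For an integer $\alpha\ge1$, put
\[
(\Z_\alpha,\M_\alpha)=
\begin{cases}
\big((\X^H\X)^{\alpha/2},\ \X^H\big), & \alpha\text{ even},\\[2pt]
\big(\X(\X^H\X)^{(\alpha-1)/2},\ \X\big), & \alpha\text{ odd}.
\end{cases}
\]
In both cases $\Z_\alpha$ has singular values $\sigma_j^\alpha$, and
\begin{equation}\label{eq:power}
\Z_\alpha\Z_\alpha^H=(\M_\alpha\M_\alpha^H)^\alpha.
\end{equation}

By induction, the basis $\Q$ computed in pass $\alpha$ satisfies
$\Ran(\Q)\supseteq\Ran(\Z_\alpha\Om)$. One more pass produces the
approximation $\X\Q\Q^H$ if $\alpha$ is even, or $\Q\Q^H\X$ if $\alpha$ is
odd. Its spectral error is $\|(\I-\Q\Q^H)\M_\alpha\|_2$ in either case.
As in \cite{anl}, this error is measured before the final truncation to
rank $k$. We bound it in the next section.

\section{Theoretical results}\label{sec:theory}

The proof uses two lemmas, one for each of two blocks of columns of $\Om$.
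The first controls the residual in the Frobenius norm.

\begin{lem}[Frobenius error]\label{lem:frob}
Let $\Z\in\QQ^{N\times n}$ have singular values $s_j$, let
$1\le k\le\min(N,n)$ and $a\ge0$, and let $\G\in\QQ^{n\times(k+a)}$ be
Gaussian. Then
\[
\E\|(\I-\Proj_{\Z\G})\Z\|_F^2\le\Big(1+\frac{2k}{2a+1}\Big)\sum_{j>k}s_j^2.
\]
\end{lem}

\begin{proof}
By the QSVD and unitary invariance, we may assume that
$\Z=\operatorname{diag}(\Sig_1,\Sig_2)$ is real diagonal, with
$\Sig_1=\operatorname{diag}(s_1,\dots,s_k)$. Let $\G_1$ consist of the
first $k$ rows of $\G$, and $\G_2$ of the others. Almost surely $\G_1$ has
full row rank, with right inverse $\W=\G_1^H(\G_1\G_1^H)^{-1}$, and
\[
\Z-\Z\G\begin{bmatrix}\W&\mathbf 0\end{bmatrix}
=\begin{bmatrix}\mathbf 0&\mathbf 0\\-\Sig_2\G_2\W&\Sig_2\end{bmatrix}.
\]
The projector $\I-\Proj_{\Z\G}$ annihilates $\Z\G$ and does not increase
norms. Since $\G_2$ is independent of $\W$, \eqref{eq:second} gives
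\[
\E\|(\I-\Proj_{\Z\G})\Z\|_F^2\le\big(1+2\,\E\|\W\|_F^2\big)\|\Sig_2\|_F^2.
\]
Let $\vh_1,\dots,\vh_k\in\QQ^{k+a}$ be the columns of $\G_1^H$. The $i$th
column $\vw_i$ of $\W$ lies in their span and satisfies
$\vh_j^H\vw_i=\delta_{ij}$. Hence $\vw_i=\vu_i/\|\vu_i\|^2$, where $\vu_i$
is the component of $\vh_i$ orthogonal to the other $\vh_j$. Given those
other columns, $\vu_i$ is a Gaussian vector in a subspace of dimension
$a+1$. By \eqref{eq:gamma}, $\E\|\vw_i\|^2=1/(2a+1)$, so
$\E\|\W\|_F^2=k/(2a+1)$.
\end{proof}

The second lemma passes from the Frobenius norm to the spectral norm. The
idea is that a direction which the sample misses makes a certain Gaussian
integral large, whereas the mean of this integral is easily seen to be
small.

\begin{lem}[Spectral error from the Frobenius norm]\label{lem:spec}
Let $\B\in\QQ^{N\times n}$ and $m\ge0$, and let $\G\in\QQ^{n\times m}$ be
Gaussian. Then
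\[
\E\|(\I-\Proj_{\B\G})\B\|_2\le\sqrt{\frac{e}{m+1}}\;\|\B\|_F.
\]
\end{lem}

\begin{proof}
The case $m=0$ is clear, so let $m\ge1$. Put $\Y=\B\G$ and
$\rho=\|(\I-\Proj_{\Y})\B\|_2$. Take $t>0$ and a Gaussian vector
$\vg\in\QQ^N$ independent of $\G$. We average the nonnegative variable
\[
F=\|\B^H\vg\|^{4m}\,e^{-t\|\Y^H\vg\|^2}
\]
in two orders.

First fix $\vg$. By unitary invariance, $\Y^H\vg=\G^H(\B^H\vg)$ is
distributed as $\|\B^H\vg\|$ times a Gaussian vector in $\QQ^m$. So
\eqref{eq:gamma} gives
\begin{equation}\label{eq:upper}
\E_{\G}F=\frac{\|\B^H\vg\|^{4m}}{(1+t\|\B^H\vg\|^2)^{2m}}\le t^{-2m}.
\end{equation}

Now fix $\G$ instead, and suppose that $\rho>0$. Since
$\rho=\|\B^H(\I-\Proj_{\Y})\|_2$, there is a unit vector $\vx$ with
$\Y^H\vx=\mathbf 0$ and $\|\B^H\vx\|=\rho$. Write $\vg=\vx\gamma+\vh$ with
$\gamma=\vx^H\vg$. Then $\gamma$ is a Gaussian scalar independent of
$\vh$, and $\Y^H\vg=\Y^H\vh$. Replacing $\vh$ by $-\vh$ changes neither
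the law of $\vg$ nor the exponential factor in $F$. Moreover, by
convexity,
\[
\tfrac12\|\B^H(\vx\gamma+\vh)\|^{4m}+\tfrac12\|\B^H(\vx\gamma-\vh)\|^{4m}
\ge\rho^{4m}|\gamma|^{4m}.
\]
Let $y_1,\dots,y_m$ be the singular values of $\Y$, and put
$D=t^{-1}+\|\Y\|_F^2/m$. We obtain
\begin{align}
\E_{\vg}F
&\ge\rho^{4m}\;\E|\gamma|^{4m}\;\E_{\vg}e^{-t\|\Y^H\vg\|^2}\notag\\
&=\frac{(2m+1)!\,\rho^{4m}}{\prod_{j=1}^m(1+ty_j^2)^2}
\ \ge\ \frac{(2m+1)!\,\rho^{4m}}{(tD)^{2m}}.\label{eq:lower}
\end{align}
The equality uses \eqref{eq:gamma} and the QSVD of $\Y$, and the last step
is the arithmetic--geometric mean inequality. The bound is trivial if
$\rho=0$.

By Tonelli's theorem, \eqref{eq:upper} and \eqref{eq:lower} give
$\E[(\rho^2/D)^{2m}]\le1/(2m+1)!$. Also $\E D=t^{-1}+2\|\B\|_F^2$ by
\eqref{eq:second}. The Cauchy--Schwarz and Jensen inequalities now yield
\[
(\E\rho)^2\le\E[\rho^2/D]\;\E D
\le\frac{t^{-1}+2\|\B\|_F^2}{((2m+1)!)^{1/(2m)}}.
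\]
With $r=2m+1$ we have $(r+1)^r/r!=\prod_{j=1}^r(1+1/j)^j\le e^r$, so the
denominator is at least $(r!)^{1/r}\ge(2m+2)/e$. Letting $t\to\infty$
finishes the proof.
\end{proof}

Applying Lemma~\ref{lem:spec} to the residual of Lemma~\ref{lem:frob}
gives the main result. Its constant is
\[
C_{k,p}=\sqrt{\frac{2e}{p+1}\Big(1+\frac{2k}{p+1}\Big)}
=\frac{2\sqrt e\,\sqrt{4k+2p+2}}{2p+2}.
\]

\begin{thm}\label{thm:main}
In the notation of Section~\ref{sec:alg}, let $\Q$ have orthonormal
columns with $\Ran(\Q)\supseteq\Ran(\Z_\alpha\Om)$. Then
\begin{equation}\label{eq:main}
\E\|(\I-\Q\Q^H)\M_\alpha\|_2\le
\bigg(C_{k,p}\Big(\sum_{j>k}\sigma_j^{2\alpha}\Big)^{\frac12}\bigg)^{\frac1\alpha}.
\end{equation}
In particular, \eqref{eq:new} and \eqref{eq:source} hold.
\end{thm}

\begin{proof}
Write $\Z=\Z_\alpha$, $\M=\M_\alpha$ and
$\rho=\|(\I-\Proj_{\Z\Om})\Z\|_2$. Let $a=\lceil p/2\rceil$ and
$m=\lfloor p/2\rfloor$, and split $\Om=[\,\Om'\ \ \Om''\,]$ into blocks of
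$k+a$ and $m$ columns. The residual $\B=(\I-\Proj_{\Z\Om'})\Z$ is
independent of $\Om''$. The space $\Ran(\Z\Om)$ is the orthogonal sum of
$\Ran(\Z\Om')$ and $\Ran(\B\Om'')$, so
$\rho=\|(\I-\Proj_{\B\Om''})\B\|_2$. Apply Lemma~\ref{lem:spec}
conditionally on $\Om'$, and then Lemma~\ref{lem:frob}. Since $2a+1$ and
$2m+2$ are both at least $p+1$,
\[
(\E\rho)^2\le\frac{e}{m+1}\,\E\|\B\|_F^2
\le\frac{e}{m+1}\Big(1+\frac{2k}{2a+1}\Big)\sum_{j>k}\sigma_j^{2\alpha}
\le C_{k,p}^2\sum_{j>k}\sigma_j^{2\alpha}.
\]

Let $\vx$ be a unit vector orthogonal to $\Ran(\Q)$, and hence to
$\Ran(\Z\Om)$. Jensen's inequality in an orthonormal eigenbasis of
$\M\M^H$, together with \eqref{eq:power}, gives
\[
\|\M^H\vx\|^{2\alpha}=(\vx^H\M\M^H\vx)^\alpha
\le\vx^H(\M\M^H)^\alpha\vx=\|\Z^H\vx\|^2\le\rho^2.
\]
Thus $\|(\I-\Q\Q^H)\M\|_2\le\rho^{1/\alpha}$, and \eqref{eq:main} follows
from $\E[\rho^{1/\alpha}]\le(\E\rho)^{1/\alpha}$.

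The case $\alpha=2q$ is \eqref{eq:new}. It implies \eqref{eq:source},
because $2\sqrt e<3e$, $4k+2p+2\le4k+4p+2$, and the term of
\eqref{eq:source} containing $\sigma_{k+1}^{2q}$ is nonnegative.
\end{proof}

The case $\alpha=2q+1$ improves in the same way the bound of
\cite[Theorem~2]{llj} for an even number of passes, which is quoted as
Lemma~1 in \cite{anl}. The cases $\alpha=v-1$ and $\alpha=v$ improve the
estimates in \cite[Eqs.~(5), (6)]{anl} for the two bases available after
$v$ passes. Theorem~\ref{thm:main} asks only for an inclusion of ranges,
so it also applies to the larger subspaces considered next.

\section{Pass-efficient block Krylov algorithms for quaternion matrices}
\label{sec:krylov}

Given $v\ge2$ passes, Algorithm~4 of \cite{anl} runs the iteration of
Section~\ref{sec:alg} for $v-1$ passes. It then collects the bases from
passes $v-1,v-3,\dots$, down to pass $1$ or $2$, and orthonormalizes them
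together into one matrix $\Q$. The following statement strengthens
\cite[Theorem~6]{anl}, using the range inclusion observed there.

\begin{cor}[Block Krylov error]
Let $\widehat\X=\Q\Q^H\X$ if $v$ is even and $\widehat\X=\X\Q\Q^H$ if $v$
is odd. Then
\[
\E\|\X-\widehat\X\|_2\le
\bigg(C_{k,p}\Big(\sum_{j>k}\sigma_j^{2(v-1)}\Big)^{\frac12}\bigg)^{\frac1{v-1}}.
\]
\end{cor}

\begin{proof}
The basis from pass $v-1$ is among those collected, so
$\Ran(\Q)\supseteq\Ran(\Z_{v-1}\Om)$. Apply Theorem~\ref{thm:main} with
$\alpha=v-1$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The spectral error bounds of \cite{anl} follow, in a stronger form, from
the elementary Frobenius bound and one exchange of Gaussian integrals.
Two questions are not addressed by this argument.
\begin{itemize}
\item \textbf{Real test matrices.} The experiments in \cite{anl} apply
real Gaussian test matrices to quaternion data. Such matrices are not
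invariant under quaternion unitaries, and neither \eqref{eq:source} nor
Theorem~\ref{thm:main} covers them.
\item \textbf{Optimal constants.} We split the oversampling evenly for
simplicity. We have not determined the best constant that can replace
$C_{k,p}$.
\end{itemize}

\end{document}
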